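\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Characterization of Mixed Poisson Processes via Bivariate Regression of Pfeifer Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yanev et al. (2008) and Yanev (2012) characterize the exponential distribution by the regression of $\psi(X(n))$ on the record values $X(n-k)$ and $X(n+r)$ of an i.i.d.\ sequence. We solve the same regression equation in Pfeifer's model, where the underlying distribution may change after every record. The distributions are only assumed to be continuous with a common interval as support, and $\psi$ is strictly monotone and twice continuously differentiable. If the equation holds for all $n>k$, then the records after the first are the arrival times of a mixed Poisson process, with two exceptions. These occur when $k$ and $r$ are not coprime and the regression is, up to affine changes, a weighted arithmetic or geometric mean. The exceptional solutions are periodic, and we find all of them. The underlying classification needs only $k+r$ consecutive values of $n$.
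\end{abstract}

\section{Introduction and main results}

Let $F_1,F_2,\ldots$ be distribution functions and $\bar F_j=1-F_j$. In the record model of Pfeifer (1982), the first record value $X(1)$ is drawn from $F_1$. Once $X(j-1)$ has been set, independent observations are drawn from $F_j$, and the first one to exceed $X(j-1)$ is $X(j)$. The record values form a Markov chain with
\[
P(X(j)>y\mid X(j-1)=x)=\bar F_j(y)/\bar F_j(x)\qquad (y\ge x).
\]
They are also the jump times of a Markov counting process with cumulative intensity $-\ln\bar F_j$ in state $j-1$. Classical records correspond to $F_j=F$, and the generalized order statistics of Kamps (1995) to $\bar F_j=\bar F^{\gamma_j}$. Throughout the paper \emph{the $F_j$ are continuous and have a common support, which is an interval}. Its interior is denoted by $I=(l_F,r_F)$. No densities are assumed.

Fix integers $k,r\ge1$ and put
\[
m=k+r,\qquad d=\gcd(k,r).
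\]
Let $U$ have the beta distribution with parameters $(k,r)$. For a continuous function $\psi$ on $I$, write $Z=u+(v-u)U$ and $\varphi(u,v)=E\psi(Z)$. We study, for $n>k$, the equation
\begin{equation}\label{reg}
E[\psi(X(n))\mid X(n-k)=u,\ X(n+r)=v]=\varphi(u,v)\qquad (l_F<u<v<r_F).
\end{equation}
Yanev et al. (2008) show that classical exponential records satisfy (\ref{reg}); they write $\psi=h^{(k+r-1)}$ and express $\varphi$ through derivatives of $[h(v)-h(u)]/(v-u)$. Under regularity conditions, the converse for classical records is due to Bairamov et al. (2005) for $k=r=1$, and to Yanev et al. (2008) for $\min\{k,r\}=1$. For $k,r\ge2$ the latter paper uses a second regression equation, which was later removed.

\medskip
{\bf Theorem (Yanev (2012, 2017)).} {\it Let $F_j=F$ for all $j$. Under differentiability assumptions on $F$ and $\psi$, a non-degeneracy condition on $\psi$, and conditions on their behavior at $l_F$, equation (\ref{reg}) holds if and only if $\bar F(x)=e^{-c(x-l_F)}$ for some $c>0$.}

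\medskip
Yanev (2017) asks whether these assumptions can be weakened, and whether the result extends to other generalized order statistics. For regression characterizations in that model see Cramer et al. (2004) and Beg et al. (2013). In all this work there is one unknown parent distribution.

Here the whole sequence $F_1,F_2,\ldots$ is unknown, and no relation among its terms is assumed. We show that the regression equation itself imposes such a relation. To state it, define the measures
\[
\mu_j(dx)=dF_j(x)/\bar F_{j+1}(x)\qquad (x\in I).
\]
Multiplying the transition probabilities, we see that, given $X(n-k)=u$ and $X(n+r)=v$, the $m-1$ intermediate records have a distribution proportional to
\begin{equation}\label{bridge}
\mu_{n-k+1}(dt_1)\cdots\mu_{n+r-1}(dt_{m-1})\qquad (u<t_1<\cdots<t_{m-1}<v).
\end{equation}
We always use this version. It makes the left-hand side of (\ref{reg}) continuous, so requiring (\ref{reg}) almost surely is the same as requiring it everywhere.

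Call $\psi$ \emph{arithmetic} if it is an affine function of $x$. Call it \emph{geometric} with pole $x_0\notin I$ if it is an affine function of $(x-x_0)^{-m}$. The names come from the corresponding regressions: $\varphi(u,v)=(ru+kv)/m$ for $\psi(x)=x$, and $\varphi(u,v)=u^{-r}v^{-k}=\psi(u)^{r/m}\psi(v)^{k/m}$ for $\psi(x)=x^{-m}$, $x>0$.

\medskip
{\bf Theorem 1.} {\it Let $\psi\in C^2(I)$ be strictly monotone, $n_0>k$, and $n_1\ge n_0+k+r-1$. Then (\ref{reg}) holds for $n_0\le n\le n_1$ if and only if the measures $\mu_j$, $n_0-k<j<n_1+r$, have densities $w_j$ and one of the following is true for all these $j$.

A. $w_j(x)=C_j$.

B. $\psi$ is arithmetic and $w_j(x)=C_je^{c_jx}$.

C. $\psi$ is geometric with pole $x_0$ and $w_j(x)=C_j|x-x_0|^{c_j}$.

\noindent Here the $C_j$ are positive constants, and the real sequence $(c_j)$ has period $d$ and sum zero over a period. In particular, B and C reduce to A when $k$ and $r$ are coprime.}

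\medskip
When the equation holds for every $n$, we obtain the characterization in the title.

\medskip
{\bf Theorem 2.} {\it Let $\psi\in C^2(I)$ be strictly monotone.

A. Suppose that $d=1$, or that $\psi$ is neither arithmetic nor geometric. Then (\ref{reg}) holds for all $n>k$ if and only if $l_F>-\infty$, $r_F=\infty$, and
\begin{equation}\label{mp}
\bar F_j(x)=\frac{E[\Lambda^{j-2}e^{-\Lambda(x-l_F)}]}{E[\Lambda^{j-2}]}\qquad (x>l_F,\ j\ge2)
\end{equation}
for a positive random variable $\Lambda$ with all moments finite.

B. Let $\psi$ be arithmetic and $d$ arbitrary. Then (\ref{reg}) holds for all $n>k$ if and only if $l_F>-\infty$, $r_F=\infty$, and
\begin{equation}\label{mper}
\bar F_j(x)=\frac{E[\Lambda_2\cdots\Lambda_{j-1}e^{-\Lambda_j(x-l_F)}]}{E[\Lambda_2\cdots\Lambda_{j-1}]}\qquad (x>l_F,\ j\ge2).
\end{equation}
Here $\Lambda_j=\Lambda+\lambda_j>0$, the constants $\lambda_j$ have period $d$, the random variable $\Lambda$ has all moments finite, and an empty product equals one.}

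\medskip
{\bf Remarks.} (i) Under (\ref{mper}), the density of $(X(2),\ldots,X(N))$ given $X(1)=x_1$ is proportional to
\[
E\Big[e^{-\Lambda_2(x_1-l_F)}\prod_{j=2}^N\Lambda_je^{-\Lambda_j(x_j-x_{j-1})}\Big].
\]
Thus (\ref{mp}) describes a mixed Poisson process started at $X(1)$, and (\ref{mper}) a mixture of pure birth processes with periodic rates. There is no condition on $F_1$, because $X(1)$ enters (\ref{reg}) only as a covariate.

(ii) Mixed Poisson processes are classically characterized through the order statistic property, which prescribes the whole conditional distribution of the arrival times; see Feigin (1979) and Puri (1982). Equation (\ref{reg}) prescribes only one conditional mean for each arrival time.

(iii) The number $k+r$ of equations in Theorem 1 cannot in general be replaced by a number smaller than $\max\{k,r\}$; see Example 3.

\medskip
The distinction between adjacent and non-adjacent covariates in Yanev et al. (2008) turned out to be unnecessary for classical records. In Pfeifer's model it is real.

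\medskip
{\bf Theorem 3.} {\it Fix one value $n>k$.

A. Let $k=1$ or $r=1$, and let $\psi\in C^2(I)$ be strictly monotone. If (\ref{reg}) holds, then the conditional distribution of $X(n)$ in (\ref{reg}) is that of $Z$ for all $u<v$.

B. For all $k,r\ge2$ there are Pfeifer records which satisfy (\ref{reg}) with $\psi(x)=x$, and for which the conclusion of A fails.}

\medskip
Section 2 contains the proofs. We first show that (\ref{reg}) forces smoothness, and then expand it near the diagonal $u=v$. Such expansions are a standard way of comparing means (see Mak\'o and P\'ales (2008)) and bridges (see Conforti and L\'eonard (2017)). The functions $(\ln w_j)'$ that appear are the reciprocal invariants of Conforti et al. (2015). The main step combines neighboring values of $n$ into a Riccati equation, from which periodicity follows. Section 3 treats monotone transformations, the classical means, and generalized order statistics.

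\section{Proofs of Theorems 1, 2 and 3}

We may assume that $\psi$ is increasing. The proof of Theorem 1 uses only (\ref{bridge}) and the fact that the $\mu_j$ are locally finite, have no atoms, and charge every open subinterval of $I$. When $n$ is fixed, we sometimes write $i$ in place of the index $n-k+i$, and we set $t_0=u$, $t_m=v$.

\medskip
{\bf Lemma 1.} {\it Under the assumptions of Theorem 1, let (\ref{reg}) hold for $n_0\le n\le n_1$. Then each $\mu_j$, $n_0-k<j<n_1+r$, has a positive density $w_j\in C^{\min\{k,r\}+1}(I)$.}

\medskip
{\bf Proof.} Fix $n$ and $v$. On $(l_F,v)$ define $K_m=1$ and
\[
K_i(u)=\int_u^vK_{i+1}\,d\mu_i\quad(1\le i<m),
\]
and then $H_{k+1}=\psi K_{k+1}$ and
\[
H_i(u)=\int_u^vH_{i+1}\,d\mu_i\quad(1\le i\le k).
\]
These functions are continuous, $K_i>0$, and (\ref{reg}) reads $H_1=\varphi K_1$.

The ratio $H_i(u)/K_i(u)$ is the mean of $H_{i+1}/K_{i+1}$ over $(u,v)$ with respect to $K_{i+1}d\mu_i$. Hence, if $H_{i+1}/K_{i+1}$ is strictly increasing, then $H_i/K_i$ is strictly increasing and strictly larger. Starting from $H_{k+1}/K_{k+1}=\psi$, we find $\varphi K_2-H_2>0$.

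Up to a constant factor,
\[
\varphi(u,v)=(v-u)^{1-m}\int_u^v\psi(t)(t-u)^{k-1}(v-t)^{r-1}dt,
\]
so $\varphi$ is of class $C^{k+2}$ in $u<v$. Its partial derivative $\varphi_u=E[(1-U)\psi'(Z)]$ is positive. Taking Stieltjes differentials in $H_1=\varphi K_1$ gives $(\varphi K_2-H_2)\,d\mu_1=\varphi_uK_1\,du$. Therefore $\mu_1$ has on $(l_F,v)$ the positive continuous density
\begin{equation}\label{w1}
w_1=\frac{\varphi_uK_1}{\varphi K_2-H_2}.
\end{equation}
Here $v\in I$ is arbitrary. The reflection $x\mapsto-x$, which interchanges $k$ and $r$, gives an analogous formula for $\mu_{m-1}$. Since $n_1-n_0\ge m-1$, every $j$ in the lemma equals $n-k+1$ or $n+r-1$ for some $n\in[n_0,n_1]$. So all the $w_j$ exist and are positive and continuous.

Suppose they all belong to $C^s$, where $0\le s\le\min\{k,r\}$. Then $K_i\in C^{s+1}$ and $H_i\in C^{\min\{s+1,\,k+3-i\}}$. In particular $H_2\in C^{s+1}$. By (\ref{w1}) and its reflection, all the $w_j$ belong to $C^{s+1}$. The lemma follows by induction. $\Box$

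\medskip
We next rewrite (\ref{reg}). A \emph{block} is a finite sequence $P=(b_1,\ldots,b_p)$ of continuous functions. Let $U_1<\cdots<U_{p-1}$ be uniform order statistics on $(0,1)$, let $U_0=0$, $U_p=1$, and put
\[
\Phi_P(u,v)=E\exp\Big\{\sum_{i=1}^p\int_{u+(v-u)U_{i-1}}^{u+(v-u)U_i}b_i(t)\,dt\Big\}.
\]
If $P$ and $Q$ have lengths $k$ and $r$, then conditioning on $U_k$ shows that their concatenation $PQ$ satisfies
\begin{equation}\label{concat}
\Phi_{PQ}(u,v)=E[\Phi_P(u,Z)\Phi_Q(Z,v)].
\end{equation}

Given densities as in Lemma 1, choose functions $a_j\in C^{\min\{k,r\}}(I)$, $n_0-k<j\le n_1+r$, with
\begin{equation}\label{aj}
a_j-a_{j+1}=(\ln w_j)'.
\end{equation}
Comparing logarithmic derivatives in each $t_i$, we see that the density of (\ref{bridge}) is proportional to
\begin{equation}\label{tilt}
\exp\Big\{\sum_{i=1}^m\int_{t_{i-1}}^{t_i}a_{n-k+i}(t)\,dt\Big\}.
\end{equation}
Let $P_n=(a_{n-k+1},\ldots,a_n)$ and $Q_n=(a_{n+1},\ldots,a_{n+r})$. The conditional distribution of $X(n)$ is then that of $Z$, reweighted by
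\[
\Theta_n=\Phi_{P_n}(u,Z)\,\Phi_{Q_n}(Z,v).
\]
Thus (\ref{reg}) is equivalent to
\begin{equation}\label{cov}
\Cov(\psi(Z),\Theta_n)=0\qquad(u<v).
\end{equation}
Subtracting one function from all entries of $P_n$ and $Q_n$ multiplies $\Theta_n$ by a positive non-random factor, and so does not affect (\ref{cov}).

We need some beta moments. With $(x)_s=x(x+1)\cdots(x+s-1)$, we have $E[U^i(1-U)^j]=(k)_i(r)_j/(m)_{i+j}$, and hence
\begin{equation}\label{beta}
\Cov\big(U,\,U^i(1-U)^j\big)=\frac{(ri-kj)(k)_i(r)_j}{m\,(m)_{i+j+1}}.
\end{equation}
For $s\ge2$ put
\[
V_s=\frac{kU^s}{(k)_s}+\frac{r(1-U)^s}{(r)_s},\qquad W=\frac{U(1-U)^2}{r+1}-\frac{U^2(1-U)}{k+1}.
\]
Then
\begin{equation}\label{mom1}
EV_s=\frac{m}{(m)_s},\quad EW=0,\quad \Cov(U,V_s)=0,\quad \Cov(U,W)=-\frac{kr}{(m)_4}.
\end{equation}
Also $E[U(1-U)V_s]=kr(m+2s)/(m)_{s+2}$, which gives
\begin{equation}\label{mom2}
\Cov(U^2,V_s)=-\Cov(U(1-U),V_s)=\frac{s(s-1)kr}{(m+1)(m)_{s+2}}.
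\end{equation}

Below, $x=(u+v)/2$ and $\varepsilon=v-u\to0$. The remainders are uniform in $U$ and locally uniform in $x$.

\medskip
{\bf Lemma 2.} {\it Let $P=(b_1,\ldots,b_p)$, where $b_i\in C^1$ and $\sum b_i=0$, and put
\[
\beta_P=\frac1p\sum_{i=1}^p\Big(\frac{b_i^2}{2}+i\,b_i'\Big).
\]

(a) $\Phi_P(u,v)=1+\varepsilon^2\beta_P(x)/(p+1)+o(\varepsilon^2)$.

(b) Let $b_i\in C^2$, and let the blocks $Q$ and $Q^*$, of lengths $k$ and $r$, consist of copies of $P$. Then there is a continuous function $\eta$ such that
\begin{equation}\label{prod}
\Phi_Q(u,Z)\Phi_{Q^*}(Z,v)=1+\varepsilon^2\beta_P(x)V_2+\varepsilon^3\Big[\eta(x)V_3+\frac{\beta_P'(x)}2W\Big]+o(\varepsilon^3).
\end{equation}}

{\bf Proof.} Let $S_i=U_i-U_{i-1}$. The exponent in the definition of $\Phi_P$ equals
\[
\varepsilon\sum_i b_i(x)S_i+\varepsilon^2\sum_i b_i'(x)\int_{U_{i-1}}^{U_i}(y-\tfrac12)\,dy+o(\varepsilon^2).
\]
We have $ES_i=1/p$, $ES_i^2=2/(p)_2$, $ES_iS_j=1/(p)_2$ for $i\ne j$, and $E\int_{U_{i-1}}^{U_i}y\,dy=i/(p)_2$. Since $\sum b_i=\sum b_i'=0$, part (a) follows.

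If $b_i\in C^2$, one more term of Taylor's formula gives
\begin{equation}\label{third}
\Phi_P(u,v)=1+\frac{\varepsilon^2\beta(x)}{p+1}+\frac{\varepsilon^3\eta(x)}{(p+1)(p+2)}+o(\varepsilon^3),
\end{equation}
with $\beta=\beta_P\in C^1$ and some continuous $\eta$. Suppose that two blocks, of arbitrary lengths $k$ and $r$, satisfy (\ref{third}) with these $\beta,\eta$ and with their own lengths in place of $p$. The intervals $(u,Z)$ and $(Z,v)$ have lengths $\varepsilon U$ and $\varepsilon(1-U)$, and midpoints $x-\varepsilon(1-U)/2$ and $x+\varepsilon U/2$. Multiplying the two expansions gives (\ref{prod}). Taking expectations and using (\ref{concat}) and (\ref{mom1}), we see that the concatenated block again satisfies (\ref{third}), with length $k+r$ and the same $\beta,\eta$. By induction, every block made of copies of $P$ satisfies (\ref{third}). This proves (b). $\Box$

\subsection{Proof of Theorem 1: sufficiency}

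In case A the distribution (\ref{bridge}) is that of uniform order statistics on $(u,v)$. The $k$th of them is distributed as $Z$, so (\ref{reg}) holds. In the other two cases write $c_j=b_j-b_{j+1}$, where the constants $b_j$ have period $d$.

In case B the density (\ref{tilt}) is $\exp\{\sum b_i(t_i-t_{i-1})\}$. Divide the $m$ spacings into $m/d$ consecutive groups of size $d$. The density is invariant under permutations of the groups, so each group has mean total length $d(v-u)/m$. Therefore the conditional mean of $X(n)$ is $u+k(v-u)/m=EZ$.

In case C we may take $x_0=0$. The density is proportional to $\prod_{i=1}^m\rho_i^{b_i}$, where $\rho_i=t_i/t_{i-1}>0$. Consider the bijection $t\mapsto t^*$ of the simplex in (\ref{bridge}) that replaces $(\rho_1,\ldots,\rho_m)$ by $(\rho_{k+1},\ldots,\rho_m,\rho_1,\ldots,\rho_k)$, that is,
\[
t_i^*=t_{k+i}\,u/t_k\quad(0\le i\le r),\qquad t^*_{r+i}=t_i\,v/t_k\quad(0\le i\le k).
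\]
It preserves $\prod\rho_i^{b_i}$, because $d$ divides $k$ and $m$. It also preserves $\prod_{i=1}^{m-1}dt_i/|t_i|$, because it permutes the variables $\ln\rho_i$. Its Jacobian therefore has absolute value $\prod_{i=1}^{m}t_i^*/t_i=u^rv^kt_k^{-m}$. Changing variables, we find that the conditional mean of $u^rv^kX(n)^{-m}$ is one. So the regression of $X(n)^{-m}$ does not depend on the $b_j$, and (\ref{reg}) follows from case A.

\subsection{Proof of Theorem 1: necessity}

Assume (\ref{reg}) for $n_0\le n\le n_1$. By Lemma 1 we may choose the $a_j$ in (\ref{aj}) and use (\ref{cov}). Note that the open set $\{\psi'>0\}$ is dense in $I$.

\medskip
{\it Step 1: two identities for each $n$.} Let $\bar a$ and $\bar a^*$ be the averages of the entries of $P_n$ and $Q_n$. Then
\[
\Theta_n=1+\varepsilon[\bar a(x)U+\bar a^*(x)(1-U)]+o(\varepsilon),
\]
and
\begin{equation}\label{psi}
\psi(Z)=\psi(x)+\varepsilon\psi'(x)(U-\tfrac12)+\tfrac12\varepsilon^2\psi''(x)(U-\tfrac12)^2+o(\varepsilon^2).
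\end{equation}
The coefficient of $\varepsilon^2$ in (\ref{cov}) gives $\psi'(\bar a-\bar a^*)=0$. By continuity, on all of $I$,
\begin{equation}\label{E1}
\bar a_n:=\frac1k\sum_{i=1}^ka_{n-k+i}=\frac1r\sum_{i=1}^ra_{n+i}.
\end{equation}
Subtract $\bar a_n$ from the entries of $P_n$ and $Q_n$, and call the resulting blocks $P$ and $Q$. By Lemma 2(a), up to a non-random factor,
\begin{equation}\label{second}
\Theta_n=1+\varepsilon^2\Big[\frac{\beta_P(x)U^2}{k+1}+\frac{\beta_Q(x)(1-U)^2}{r+1}\Big]+o(\varepsilon^2).
\end{equation}
By (\ref{beta}), the coefficient of $\varepsilon^3$ in (\ref{cov}) is now $2kr\,\psi'(\beta_P-\beta_Q)/(m\,(m)_3)$. Hence $\beta_P=\beta_Q$ on $I$. Doubling this identity and adding $\bar a_n^2$ to both sides, we obtain
\begin{equation}\label{E2}
\frac1k\sum_{i=1}^k\big[a_{n-k+i}^2+(2i-k-1)a'_{n-k+i}\big]
=\frac1r\sum_{i=1}^r\big[a_{n+i}^2+(2i-r-1)a'_{n+i}\big].
\end{equation}

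{\it Step 2: periodicity.} For $n_0<n\le n_1$ put $\delta_n=\bar a_n-\bar a_{n-1}$. By (\ref{E1}),
\begin{equation}\label{delta}
\delta_n=\frac{a_n-a_{n-k}}k=\frac{a_{n+r}-a_n}r=\frac{a_{n+r}-a_{n-k}}m.
\end{equation}
As the index passes from $n-1$ to $n$, the left-hand side of (\ref{E2}) changes by
\[
\delta_n(a_n+a_{n-k})+(a_n+a_{n-k})'-(\bar a_n+\bar a_{n-1})',
\]
and the right-hand side changes by
\[
\delta_n(a_{n+r}+a_n)+(a_{n+r}+a_n)'-(\bar a_n+\bar a_{n-1})'.
\]
Equating the two and using (\ref{delta}), we arrive at the Riccati equation
\begin{equation}\label{ric}
\delta_n'=-\delta_n^2\qquad(n_0<n\le n_1).
\end{equation}

Now let $n_0+k-1\le n\le n_1-r$; this range is not empty. The two expressions in (\ref{E1}) give
\[
k\sum_{i=1}^r\bar a_{n+i}=\sum_{i=1}^r\sum_{j=0}^{k-1}a_{n+i-j}=r\sum_{j=0}^{k-1}\bar a_{n-j}.
\]
Thus $\sum_{i,j}(\bar a_{n+i}-\bar a_{n-j})=0$. Each difference here equals $\delta_{n-j+1}+\cdots+\delta_{n+i}$, so
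\[
\sum_{s=n-k+2}^{n+r}\kappa_s\delta_s=0
\]
with positive integers $\kappa_s$. Differentiating and applying (\ref{ric}), we get $\sum\kappa_s\delta_s^2=0$. Letting $n$ vary, we conclude that $\delta_s=0$ for $n_0<s\le n_1$, that is,
\begin{equation}\label{per}
a_{s-k}=a_s=a_{s+r}\qquad(n_0<s\le n_1).
\end{equation}

The theorem of Fine and Wilf (1965) states that a sequence of length at least $k+r-d$ with periods $k$ and $r$ has period $d$. It applies to $a_{n_0+1},\ldots,a_{n_1}$, whose length is at least $m-1$. By (\ref{per}), each remaining $a_j$ equals the term of this sequence at distance $k$ or $r$. So the whole sequence $(a_j)$ has period $d$.

Extend it periodically and subtract its average over a period, so that $a_1+\cdots+a_d=0$. If all $a_j$ vanish identically, then (\ref{aj}) gives case A. In particular, this settles $d=1$.

\medskip
{\it Step 3: the periodic solutions.} Let $d\ge2$, and suppose that the vector ${\bf a}=(a_1,\ldots,a_d)$ is not identically zero. Now $k,r\ge2$, so $a_j\in C^2$. Both $P_n$ and $Q_n$ consist of copies of the block $(a_{n+1},\ldots,a_{n+d})$. Let $\beta_n$ be the function that Lemma 2 assigns to this block. Substitute (\ref{prod}) and (\ref{psi}) into (\ref{cov}). By (\ref{mom1}) and (\ref{mom2}),
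\[
0=\varepsilon^4\,\frac{kr}{(m)_4}\Big[\frac{\psi''(x)\beta_n(x)}{m+1}-\frac{\psi'(x)\beta_n'(x)}2\Big]+o(\varepsilon^4).
\]
Hence $(m+1)\psi'\beta_n'=2\psi''\beta_n$. This holds for all $n$, since $[n_0,n_1]$ contains a full period.

Choose a component $J$ of $\{\psi'>0\}$ on which ${\bf a}$ is not identically zero. On $J$, each $\beta_n$ is a constant multiple of $(\psi')^{2/(m+1)}$. The definition of $\beta_n$ and the relation $a_1+\cdots+a_d=0$ give
\[
\beta_n-\beta_{n-1}=a_n',\qquad \beta_1+\cdots+\beta_d=\tfrac12|{\bf a}|^2,
\]
where $|\cdot|$ is the Euclidean norm. Consequently there are a constant $C>0$ and a constant vector ${\bf e}$ such that
\begin{equation}\label{ode}
\psi'=C|{\bf a}|^{m+1},\qquad {\bf a}'=|{\bf a}|^2\,{\bf e}\qquad\mbox{on } J.
\end{equation}

If ${\bf e}=0$, then ${\bf a}$ and $\psi'$ are constant on $J$. Since $\psi'$ must vanish at any endpoint of $J$ lying in $I$, we have $J=I$. By (\ref{aj}), this is case B.

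If ${\bf e}\ne0$, write ${\bf a}=y\,{\bf e}/|{\bf e}|^2+{\bf f}$ with ${\bf f}$ orthogonal to ${\bf e}$. By (\ref{ode}), ${\bf f}$ is constant and
\[
y'=|{\bf e}|^2|{\bf a}|^2=y^2+\nu^2,\qquad \nu=|{\bf e}|\,|{\bf f}|.
\]
If $\nu=0$, then $y=1/(x_0-x)$ for some $x_0\notin J$. So ${\bf a}$ is a constant vector divided by $x-x_0$, and $\psi'$ is proportional to $|x-x_0|^{-m-1}$. As before $J=I$, and this is case C. It remains to rule out $\nu>0$.

\medskip
{\it Step 4: the case $\nu>0$ is impossible.} Here $y=\nu\tan\nu(x-x_1)$ for some $x_1$. After an increasing affine change of variable, $J\subset(-\pi/2,\pi/2)$ and, on $J$,
\[
a_j(x)=p_j\tan x+q_j,\qquad \psi'(x)=C(\cos x)^{-m-1}.
\]
The real sequences $(p_j)$ and $(q_j)$ have period $d$ and sum zero over a period, and the $p_j$ are not all zero.

These formulas extend $a_j$ and $\psi$ holomorphically to the convex strip $D=\{|{\rm Re}\,z|<\pi/2\}$. Take the integrals in $\Phi$ along segments, and read $\Cov$ as a bilinear form, without conjugation. Then the left-hand side of (\ref{cov}) is holomorphic in $(u,v)\in D\times D$. It vanishes for real $u<v$ in $J$, and hence everywhere in $D\times D$.

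Take $u={\rm i}\tau$ and $v=\varepsilon+{\rm i}\tau$, where $0<\varepsilon<1$, and let $\tau\to+\infty$. Uniformly for $0\le t\le\varepsilon$,
\[
a_j(t+{\rm i}\tau)\to\alpha_j=q_j+{\rm i}p_j,\qquad
e^{(m+1)\tau}[\psi(t+{\rm i}\tau)-\psi({\rm i}\tau)]\to C'(e^{\theta t}-1),
\]
where $\theta={\rm i}(m+1)$ and $C'\ne0$. In the limit, (\ref{cov}) becomes
\begin{equation}\label{limit}
\Cov(e^{\theta\varepsilon U},\Theta)=0,
\end{equation}
where $\Theta$ is formed like $\Theta_n$, on the interval $(0,\varepsilon)$, from the constants $\alpha_j$. The permutation argument for case B in Section 2.1 is valid for complex constants too, and gives $\Cov(U,\Theta)=0$ exactly.

Consider a block of $p$ constants $\alpha_i$ on an interval of length $z$. The spacings have moments $E\prod S_i^{s_i}=\prod s_i!/(p)_s$, where $s=\sum s_i$. Therefore
\[
\Phi=\sum_{s\ge0}\frac{h_sz^s}{(p)_s},\qquad\mbox{where}\qquad
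\sum_{s\ge0}h_sz^s=\prod_{i=1}^p\frac1{1-\alpha_iz}=\exp\Big\{\sum_{s\ge1}\frac{z^s}s\sum_{i=1}^p\alpha_i^s\Big\}.
\]
Put $\sigma_s=(\alpha_1^s+\cdots+\alpha_d^s)/d$. The $\alpha_j$ are not all zero, so there is a least $s$ with $\sigma_s\ne0$. Since $\sigma_1=0$, we have $s\ge2$. For a block made of full periods, $\Phi=1+p\,\sigma_sz^s/(s\,(p)_s)+O(z^{s+1})$. Thus
\[
\Theta=1+\frac{\sigma_s}{s}\,\varepsilon^sV_s+O(\varepsilon^{s+1}).
\]
Because $\Cov(U,\Theta)=0$, the left-hand side of (\ref{limit}) equals
\[
\Cov(e^{\theta\varepsilon U}-1-\theta\varepsilon U,\ \Theta-1)=\frac{\theta^2\sigma_s}{2s}\Cov(U^2,V_s)\,\varepsilon^{s+2}+O(\varepsilon^{s+3}).
\]
By (\ref{mom2}), this is non-zero for small $\varepsilon$. The contradiction proves Theorem 1. $\Box$

\subsection{Proof of Theorem 2}

We treat both parts together, with $\lambda_j=0$ in part A. Differentiating (\ref{mper}) gives
\begin{equation}\label{rec}
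dF_j(x)=C_je^{(\lambda_{j+1}-\lambda_j)x}\bar F_{j+1}(x)\,dx\qquad(x>l_F,\ j\ge2),
\end{equation}
so (\ref{reg}) follows from Theorem 1.

Conversely, let (\ref{reg}) hold for all $n>k$. Theorem 1, with $n_0=k+1$ and $n_1$ arbitrarily large, gives (\ref{rec}) for a sequence $(\lambda_j)$ of period $d$. We normalize it by $\max\lambda_j=0$. For some $j\ge2$ we have $\lambda_{j+1}\le\lambda_j$, and then the integrability of (\ref{rec}) forces $l_F>-\infty$. We may take $l_F=0$.

Put $L_j(x)=e^{\lambda_jx}\bar F_j(x)$. Since both sides of (\ref{rec}) vanish beyond $r_F$, we have on all of $(0,\infty)$
\begin{equation}\label{cm}
-L_j'=C_jL_{j+1}-\lambda_jL_j\qquad(j\ge2).
\end{equation}
The coefficients $C_j$ and $-\lambda_j$ are non-negative. By induction, $(-1)^sL_j^{(s)}\ge0$ for all $s$ and $j\ge2$. Also $L_j(0+)=1$. By Bernstein's theorem (Feller (1971), Section XIII.4), such a function is the Laplace transform of a probability measure $\pi_j$ on $[0,\infty)$. In particular $L_j>0$, so $r_F=\infty$.

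Since $\bar F_j(x)=\int e^{-(y+\lambda_j)x}\pi_j(dy)$ tends to zero, $y+\lambda_j>0$ for $\pi_j$-almost all $y$. By (\ref{cm}) and the uniqueness of Laplace transforms,
\[
C_j\,\pi_{j+1}(dy)=(y+\lambda_j)\,\pi_j(dy).
\]
So the $\pi_j$ are equivalent. Let $\Lambda$ have distribution $\pi_2$. Then all $\Lambda_j$ are positive, and $E[\Lambda_2\cdots\Lambda_{j}]=C_2\cdots C_{j}$ is finite for every $j$. Hence $\Lambda$ has all moments finite and (\ref{mper}) holds. $\Box$

\subsection{Proof of Theorem 3}

A. By reflection it is enough to consider $k=1$. Formula (\ref{w1}) was derived from a single equation. Since $H_2=\psi K_2$ and $K_1'=-w_1K_2$, it gives
\[
-\frac{K_1'(u)}{K_1(u)}=\frac{\varphi_u(u,v)}{\varphi(u,v)-\psi(u)}.
\]
The right-hand side does not involve the $\mu_j$. So the conditional survival function $K_1(t)/K_1(u)$ of $X(n)$ is the same as when all $\mu_j$ equal Lebesgue measure. In that case it is the survival function of $Z$.

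\medskip
B. Suppose first that $(k,r)\ne(2,2)$, and put $\Delta=(2kr-m)/(kr-m)>1$. Take $\bar F_j(x)=x^{-\alpha_j}$, $x>1$, with
\begin{align*}
(\alpha_{n-k+1},\ldots,\alpha_n)&=(1,\ \ldots,\ k-1,\ k-1+\Delta),\\
(\alpha_{n+1},\ldots,\alpha_{n+r})&=(k,\ k+\Delta,\ \ldots,\ k+\Delta+r-2),
\end{align*}
where the dots denote steps of one. The other exponents are arbitrary positive numbers. The ratios $X(j)/X(j-1)$ are independent, with distribution functions $F_j$. Hence $A=X(n)/X(n-k)$, $B=X(n+r)/X(n)$ and $X(n-k)$ are independent. For $s=1,2,\ldots$ and $y=s+k-1$,
\begin{align*}
\frac{E[(r+kAB-mA)(AB)^{-s}]}{EA^{1-s}\,EB^{-s}}
&=r\,\frac{EA^{-s}}{EA^{1-s}}+k\,\frac{EB^{1-s}}{EB^{-s}}-m\\
&=r\Big(1-\frac{k-1}y\Big)\Big(1-\frac1{y+\Delta}\Big)\\
&\qquad+k\Big(1+\frac1y\Big)\Big(1+\frac{r-1}{y+\Delta}\Big)-m\\
&=\frac{2kr-m-(kr-m)\Delta}{y(y+\Delta)}=0.
\end{align*}
So the bounded variable $(r+kAB-mA)/(AB)$ is orthogonal to all polynomials in $1/(AB)\in(0,1)$. It follows that $E[A\mid AB]=(r+kAB)/m$, which is (\ref{reg}) with $\psi(x)=x$.

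If the conditional distribution of $X(n)$ were always that of $Z$, then $\Theta_n$ would not depend on $U$, and (\ref{second}) would give $\beta_P=0$. But here we may take $a_j=(j-\alpha_j)/x$. A direct calculation shows that $2x^2\beta_P(x)$ is the variance of the $k$ numbers $1,\ldots,k-1,k-1+\Delta$ minus the variance of $1,\ldots,k$. This is positive because $\Delta>1$.

For $k=r=2$, take exponential $F_j$ whose rates alternate between $\lambda_1\ne\lambda_2$. Then (\ref{reg}) holds by Theorem 1B, while $\beta_P=(\lambda_1-\lambda_2)^2/8\ne0$. $\Box$

\section{Monotone transformations and special cases}

As in Bairamov et al. (2005) and Yanev et al. (2008), the results can be moved to another scale. Let $Y(n)$ be Pfeifer records from continuous distribution functions $G_j$ whose common support is an interval with interior $(l_G,r_G)$. Let $T$ be a continuous strictly increasing map of $(l_G,r_G)$ onto $(\tau,\infty)$, where $\tau>-\infty$. Then the $T(Y(n))$ are Pfeifer records, and Theorem 2A applied to them gives the next statement. We write $E_{s,t}$ for expectation given $Y(n-k)=s$ and $Y(n+r)=t$.

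\medskip
{\bf Theorem 4.} {\it Let $\psi\in C^2(\tau,\infty)$ be strictly monotone. Suppose that $d=1$, or that $\psi$ is neither arithmetic nor geometric. Then
\[
E_{s,t}[\psi(T(Y(n)))]=\varphi(T(s),T(t))\qquad(l_G<s<t<r_G)
\]
holds for all $n>k$ if and only if
\begin{equation}\label{mpT}
1-G_j(y)=\frac{E[\Lambda^{j-2}e^{-\Lambda(T(y)-\tau)}]}{E[\Lambda^{j-2}]}\qquad(l_G<y<r_G,\ j\ge2)
\end{equation}
for a positive random variable $\Lambda$ with all moments finite.}

\medskip
The three means considered by Yanev et al. (2008) do not behave alike in Pfeifer's model.

\medskip
{\bf Corollary 1.} {\it Each of the following relations, required for all $n>k$ and $l_G<s<t<r_G$, is equivalent to (\ref{mpT}).

(i) Arithmetic mean. For coprime $k,r$ and $g=T$,
\[
E_{s,t}[g(Y(n))]=\frac{r\,g(s)+k\,g(t)}{k+r}.
\]

(ii) Geometric mean. For coprime $k,r$, $\tau\ge0$, and $g=T^{-(k+r)}$,
\[
E_{s,t}[g(Y(n))]=[g(s)]^{r/(k+r)}[g(t)]^{k/(k+r)}.
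\]

(iii) Harmonic mean. For any $k=r\ge1$, $\tau\ge0$, and $g=T^{-1/2}$,
\[
E_{s,t}\big[g(Y(n))^{2k-1}\big]=\Big[\frac{2g(s)g(t)}{g(s)+g(t)}\Big]^{2k-1}.
\]}

{\bf Proof.} Apply Theorem 4 with $\psi(x)=x$, $x^{-m}$, and $x^{1/2-k}$. The first two functions $\varphi$ were found in Section 2.1. For the third, Euler's integral and formula 15.1.13 of Abramowitz and Stegun (1964) give
\[
\varphi(u,v)=u^{1/2-k}\,{}_2F_1\big(k-\tfrac12,\,k;\,2k;\,1-\tfrac vu\big)=\Big(\frac{\sqrt u+\sqrt v}2\Big)^{1-2k}.
\]
The function $x^{1/2-k}$ is neither arithmetic nor geometric, so (iii) needs no coprimality. $\Box$

\medskip
We turn to the question of Yanev (2017) on generalized order statistics. With parameters $\gamma_1,\ldots,\gamma_N>0$ and parent $F$, these are distributed as the first $N$ Pfeifer records with $\bar F_j=\bar F^{\gamma_j}$.

\medskip
{\bf Corollary 2.} {\it Let $F$ be continuous with an interval as support, and let $\psi\in C^2(I)$ be strictly monotone.

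(i) Suppose that $d=1$, or that $\psi$ is neither arithmetic nor geometric. Let $n_0>k$ and $n_0+m-1\le n_1\le N-r$. Then the generalized order statistics satisfy (\ref{reg}) for $n_0\le n\le n_1$ if and only if $\gamma_{j+1}-\gamma_j$ has a constant value $\xi$ for $n_0-k<j<n_1+r$, and
\begin{equation}\label{gpd}
l_F>-\infty,\qquad \bar F(x)=[1+\xi c(x-l_F)]^{-1/\xi}\qquad(x\in I)
\end{equation}
for some $c>0$. For $\xi=0$ the last expression means $e^{-c(x-l_F)}$.

(ii) If $\gamma_{j+1}-\gamma_j=\xi$ for all $j<N$, then (\ref{reg}) for a single $n$, $k<n\le N-r$, is equivalent to (\ref{gpd}).}

\medskip
{\bf Proof.} With $R=-\ln\bar F$ we have $\mu_j=\gamma_je^{(\gamma_{j+1}-\gamma_j)R}\,dR$. These measures are all proportional to Lebesgue measure exactly when the differences have a common value $\xi$ and $e^{\xi R}dR=c\,dx$. Integrating from $l_F$, where $R$ vanishes, gives (\ref{gpd}). So (i) follows from Theorem 1.

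In (ii), all $\mu_j$ are proportional to $\mu=e^{\xi R}dR$. Hence (\ref{reg}) for one $n$ is equivalent to (\ref{reg}) for all $n$ for the constant sequence $\mu,\mu,\ldots$, to which the proof of Theorem 1 applies. In cases B and C the $c_j$ are then equal and have sum zero, so case A holds. $\Box$

\medskip
The first two examples show that coprimality cannot be dropped from Corollary 1(i) and (ii). The third concerns the number of equations in Theorem 1.

\medskip
{\bf Example 1 (Exponential distributions).} Let $d\ge2$ and $\bar F_j(x)=e^{-\lambda_jx}$, $x>0$, where the rates have period $d$ and are not all equal. Here $w_j=\lambda_je^{(\lambda_{j+1}-\lambda_j)x}$. By Theorem 1B, for all $n>k$,
\[
E[X(n)\mid X(n-k)=u,\ X(n+r)=v]=\frac{ru+kv}{k+r}.
\]
The $w_j$ are not all constant, so (\ref{mp}) fails.

\medskip
{\bf Example 2 (Pareto distributions).} Let $d\ge2$ and $\bar F_j(x)=x^{-\alpha_j}$, $x>1$, where $\alpha_{j+d}=\alpha_j+d$. Here $w_j=\alpha_jx^{\alpha_{j+1}-\alpha_j-1}$. By Theorem 1C, for all $n>k$,
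\[
E[X(n)^{-(k+r)}\mid X(n-k)=u,\ X(n+r)=v]=u^{-r}v^{-k}.
\]
Relation (\ref{mp}) holds only if $\alpha_{j+1}=\alpha_j+1$ for all $j$, in which case $\Lambda$ has a gamma distribution.

\medskip
{\bf Example 3 (Too few equations).} Let $n_1-n_0+1<\max\{k,r\}$. Then some $j$ with $n_0-k<j<n_1+r$ differs from $n-k$, $n$ and $n+r$ for all $n\in[n_0,n_1]$. One of $j=n_0-1$ and $j=n_1+1$ will do. On $I=(0,\infty)$ take $w_{j-1},w_j,w_{j+1}$ proportional to
\[
1+x,\qquad(1+x)^{-2},\qquad1+x,
\]
and all other $w_i$ constant. These densities are realized by taking $F_i$ standard exponential for $i\ge j+2$, and defining $\bar F_i(x)=\int_x^\infty w_i(t)\bar F_{i+1}(t)\,dt$ for smaller $i$, with the constants chosen so that $\bar F_i(0)=1$. Since
\[
(1+s)(1+t)\int_s^t\frac{dx}{(1+x)^2}=t-s,
\]
integrating out $X(j)$ in (\ref{bridge}) gives the same distribution as for constant densities. Thus (\ref{reg}) holds for $n_0\le n\le n_1$ and every $\psi$, although $w_j$ is not constant.

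\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abramowitz, M. and Stegun, I.A. (1964) Handbook of Mathematical Functions. National Bureau of Standards, Washington, DC

Bairamov, I., Ahsanullah, M. and Pakes, A.G. (2005) A characterization of continuous distributions via regression on pairs of record values. Aust. N.Z. J. Stat. 47:543--547

Beg, M.I., Ahsanullah, M. and Gupta, R.C. (2013) Characterizations via regressions for generalized order statistics. Stat. Methodol. 12:31--41

Conforti, G. and L\'eonard, C. (2017) Reciprocal classes of random walks on graphs. Stochastic Process. Appl. 127:1870--1896

Conforti, G., L\'eonard, C., Murr, R. and R{\oe}lly, S. (2015) Bridges of Markov counting processes. Reciprocal classes and duality formulas. Electron. Commun. Probab. 20, no. 18

Cramer, E., Kamps, U. and Keseling, C. (2004) Characterizations via linear regression of ordered random variables: a unifying approach. Comm. Statist. Theory Methods 33:2885--2911

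Feigin, P.D. (1979) On the characterization of point processes with the order statistic property. J. Appl. Probab. 16:297--304

Feller, W. (1971) An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, New York

Fine, N.J. and Wilf, H.S. (1965) Uniqueness theorems for periodic functions. Proc. Amer. Math. Soc. 16:109--114

Kamps, U. (1995) A Concept of Generalized Order Statistics. Teubner, Stuttgart

Mak\'o, Z. and P\'ales, Zs. (2008) On the equality of generalized quasi-arithmetic means. Publ. Math. Debrecen 72:407--440

Pfeifer, D. (1982) Characterizations of exponential distributions by independent non-stationary record increments. J. Appl. Probab. 19:127--135

Puri, P.S. (1982) On the characterization of point processes with the order statistic property without the moment condition. J. Appl. Probab. 19:39--51

Yanev, G.P. (2012) Characterization of exponential distribution via regression of one record value on two non-adjacent record values. Metrika 75:743--760

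Yanev, G.P. (2017) Characterization of exponential distribution through bivariate regression of record values revisited. arXiv:1702.06195

Yanev, G.P., Ahsanullah, M. and Beg, M.I. (2008) Characterizations of probability distributions via bivariate regression of record values. Metrika 68:51--64

\endgroup

\end{document}
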